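# A Faster Cutting Plane Method for Training Linear SVM in the Primal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Artières proved that their cutting plane method trains a linear SVM to accuracy $\epsilon$ in $O(\kappa)$ iterations, where $\kappa=G^2/(\lambda\epsilon)$ and $G$ bounds the subgradients of the risk. Under the same hypothesis we give a deterministic method that certifies this accuracy with $O(\kappa^{\beta}\log^4\kappa)$ cutting planes, where $\beta=(1+\sqrt{17})/8<0.641$. It needs no other access to the data. If an iteration may scan whole lines, as their line search does, then $O(\sqrt\kappa\log^{3/2}\kappa)$ iterations suffice, which is optimal up to the logarithmic factor. For examples of bounded norm, a second deterministic method lowers the exponent of $1/(\lambda\epsilon)$ in the number of planes to $7/16$.

## 1 Introduction

Many solvers for linear Support Vector Machines (SVMs) see the training set only through the value and a subgradient of the empirical risk, that is, through cutting planes [1–4]. They keep no variable per example, and their lower bound on the objective tells them when to stop. They need $O(1/\lambda\epsilon)$ iterations.

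For an arbitrary convex risk this rate cannot be improved [5], and standard cutting plane methods can be this slow on the hinge loss too [6]. The faster methods in the literature work with the margins of individual examples. Their rates also depend on the norms or the covariance of the data, which a bound on the subgradients does not control.

We show that, for the hinge loss, cutting planes alone give a polynomially better rate. Three ideas are involved.

**A model above the smoothed plane.** Averaging all the planes along a segment gives a tangent of a smoothed risk. Finitely many planes only approximate this tangent, and acceleration accumulates the error. However, if a small weight is left on the true risk, the resulting model lies everywhere between the tangent and the risk.

**A learned segment.** The smoothing must be wider for examples whose margins change quickly. We obtain suitable widths, without seeing any example, from a signed sum of past steps.

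**Recursion.** Minimizing the model is an SVM problem with a much smaller $\kappa$, so the method calls itself.

Section 2 fixes the setting and reviews earlier work. Section 3 studies subgradients along a line. Section 4 gives the algorithm, its analysis and a lower bound. Section 5 treats bounded data.

## 2 Preliminaries and Related Work

Let $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$, $i=1..N$, be the examples. Put $z_i=y_ix_i$ and $r_i(w)=1-\langle z_i,w\rangle$. We write $\mathbb E_i$ for the average over $i$, and $r_\pm=\max(0,\pm r)$. The objective is

$$f(w)=\frac\lambda2\|w-o\|^2+R(w),\qquad R(w)=\mathbb E_i\, r_i(w)_+ , \tag{1}$$

with minimizer $w^*$ and minimum $f^*$. The SVM has $o=0$, and other centres arise in the recursion.

A query at $p$ returns $R(p)$ and any subgradient. By [1, Theorem 1], this amounts to a *plane*

$$\ell(w)=\mathbb E_i\, a_i r_i(w)\le R(w),\qquad a_i\in\partial_+(r_i(p)),$$

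where $\partial_+(b)$ is $\{1\}$, $[0,1]$ or $\{0\}$ according as $b$ is positive, zero or negative. The coefficients $a_i$ are not revealed.

Let $G$ bound the norm of every subgradient of $R$. Then

$$\mathbb E_i|\langle z_i,v\rangle|=\lim_{t\to\infty}\frac{R(tv)+R(-tv)}t\le 2G\|v\|. \tag{2}$$

A *lower bound* is a function $g=\frac\lambda2\|\cdot-o\|^2+\ell$ with $\ell\le R$ affine. The *gap* of a pair $(w,g)$ is $f(w)-\min g$, which is at least $f(w)-f^*$.

Theorem 3 of [1] reaches gap $\epsilon$ in $O(\kappa)$ iterations, with $\kappa=G^2/(\lambda\epsilon)$. To our knowledge, no published bound that is independent of $N$ and $d$ improves on this order when only planes are available.

Stronger access gives better rates in terms of $M=\max_i\|x_i\|$. Using products of the data matrix with arbitrary vectors, Nesterov's techniques need $O(M/\sqrt{\lambda\epsilon})$ iterations [6,7]. Here $M^2$ can be replaced by the norm of the empirical second moment matrix. The bound of Karmarkar, O'Carroll and Sidford for composite games [8, Theorem 1.5] corresponds to order $(M^2/\lambda\epsilon)^{1/3}$ products; see [9,10] for the hard margin case. Stochastic solvers such as [11] read single examples. These methods do not run on planes, and their bounds are not functions of $\kappa$. For instance, one example of norm $N$ among zero examples has $G=1$, while $M$ and the second moment both equal $N$. We do not improve the exponent $1/3$ in that stronger model.

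We borrow several tools. Smoothing by averaging is classical [12], and we view acceleration as a game with an optimistic player, as in [13]. Acceleration with cutting plane models, and cheap inner steps on a nonsmooth term, are due to Lan [14]. Widths adapted to each example recall AdaGrad [15], and signed sums of past vectors appear in the potentials of [16]. We choose the signs with a pessimistic estimator [17].

## 3 Primal Subgradients along a Line

Along a line, each coefficient $a_i$ switches at most once. We use this to compare a finite sum of planes with an integral.

Fix $\theta\in(0,1/40]$ and $n=2^J$ with $J\ge1$. Let $\tau_j=\frac12-\frac12(1+\theta)^{-j-1}$ for $j=0..k$, where $k$ is the first index with $\frac12-\tau_k\le\min(1/n,\theta/2)$, and let $\tau_{k+1}=\frac12$. The *nodes* are $\pm\tau_0,\dots,\pm\tau_k$. There are $O(\theta^{-1}\log(n/\theta))$ of them.

The *cell* of $\tau_j$ is $[\tau_j,\tau_{j+1})$, and the cell of $-\tau_j$ is its mirror image. The central cell $(-\tau_0,\tau_0)$ has no node. By construction:

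- the central cell is the longest, with length $\theta/(1+\theta)$;
- the two extreme cells have length at most $1/n$;
- every non-extreme cell has length at most $2\theta$ times its distance to $\{\pm\frac12\}$.

For a node $\tau$, let $\omega_\tau$ be the length of its cell and $\omega'_\tau$ the integral of $\sigma\,d\sigma$ over that cell. Given reals $b,\rho$ and values $a_\tau\in\partial_+(b+\tau\rho)$, put

$$\alpha^+=\sum_\tau\omega_\tau a_\tau,\qquad \alpha^-=\sum_\tau\omega_\tau(1-a_\tau),\qquad \nu=\sum_\tau\omega'_\tau a_\tau .$$

All integrals below are over $\sigma\in(-\frac12,\frac12)$.

**Lemma 1.** *There is a selection $a(\sigma)\in\partial_+(b+\sigma\rho)$ such that*

$$\int a\ge\alpha^+,\qquad \int(1-a)\ge\alpha^-,\qquad \Big|\int\sigma a-\nu\Big|\le\theta\min(\alpha^+,\alpha^-)+\frac1{2n}.$$

*Proof.* If $b=\rho=0$, take $a=a_\tau$ on the cell of $\tau$ and $a=0$ on the central cell. Otherwise let $a$ be the indicator of $b+\sigma\rho>0$. If $b+\sigma\rho$ has no zero in the interval, then $a$ is constant and the claims are immediate. So let $I$ be the cell containing the zero. On every other cell that has a node $\tau$, we have $a=a_\tau$.

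The first claim is clear if $I$ is central. Otherwise $I$ has a node $\tau$, and $a$ is constant on the central cell. If that constant is $1$, the central cell makes up for any deficit on $I$, because it is at least as long. If it is $0$, then either $a_\tau=0$, or the zero is at $\tau$ and $a=1$ inside $I$. In both cases there is no deficit. The second claim is symmetric.

A constant contributes nothing to $\int\sigma a$ on the central cell, so $|\int\sigma a-\nu|\le|I|/2$. This settles the case where $I$ is extreme. Otherwise, the nodes of the cells on one side of $I$ all have value $0$, and those on the other side all have value $1$. Each group has total weight at least the distance from $I$ to $\{\pm\frac12\}$. Hence $|I|\le2\theta\min(\alpha^+,\alpha^-)$. $\square$

Define the smoothed hinge $H(b,\rho)=\int(b+\sigma\rho)_+$. It satisfies

$$b_+\le H(b,\rho)\le b_++|\rho|/8. \tag{3}$$

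**Lemma 2.** *Let $r,r'$ be reals, let $q=r-r'$, and let $s=0$ or $|s|\ge2$. Then*

$$\begin{aligned}H(b+q,\rho+sq)-H(b-r',\rho)\le{}& r_+-(\alpha^-r_++\alpha^+r_-)+s\nu q\\&+|s|\Big(\theta\min(\alpha^+,\alpha^-)+\frac1{2n}\Big)|q|+(1+s^2)\varphi,\end{aligned}$$

*where $\varphi=8\sum_{j=1}^J4^{-j}(2^j|q|-|\rho|)_++2|q|/n$.*

*Proof.* Take $a$ from Lemma 1. Put $u=b+\sigma\rho$ and $K=1+|s|/2$. Checking the three possible signs of $u$ gives

$$(u+(1+s\sigma)q)_+-u_+\le a(\sigma)(1+s\sigma)q+(K|q|-|u|)_+ .$$

Convexity gives $u_+-(u-r')_+\le a(\sigma)r'$. Adding and integrating, the left side of the lemma is at most

$$r\int a+sq\int\sigma a+\int(K|q|-|u|)_+ .$$

Since $r\int a=r_+-r_+\int(1-a)-r_-\int a$, Lemma 1 bounds the first two terms as claimed. The third is at most $K^2\min(|q|,q^2/|\rho|)$, where the minimum means $|q|$ if $\rho=0$. Also $K^2\le1+s^2$.

It remains to bound this minimum by $\varphi$. If $n|q|<2|\rho|$, it is at most $2|q|/n$. Otherwise let $j\in\{1..J\}$ be the first index with $2^j|q|\ge2|\rho|$, so that $\varphi\ge2^{2-j}|q|$. For $j=1$ this is at least $|q|$. For $j>1$ we have $2^{j-1}|q|<2|\rho|$, so it is at least $q^2/|\rho|$. $\square$

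## 4 Algorithm

Algorithm 1 runs stages, each of which multiplies a bound $\gamma$ on the gap by $3/4$. Within a stage, put $\kappa_\gamma=G^2/(\lambda\gamma)\ge2$. Let $J$ be the least positive integer with $4^J\ge2\cdot10^5J^3\kappa_\gamma$, and set

$$n=2^J=O\big(\sqrt{\kappa_\gamma}\log^{3/2}\kappa_\gamma\big),\qquad W=\min(1,\gamma),\qquad \mu=\frac{\lambda n}{120J},\qquad\delta=\frac\gamma{10}.$$

The parameter $\theta\le1/40$ is chosen in Section 4.3.

**Algorithm 1.** Solve$(f,\epsilon)$

1. Set $w\leftarrow o$ and $\gamma\leftarrow G^2/(2\lambda)$. Let $g$ be the lower bound given by the plane at $o$.
2. While $\gamma>\epsilon$, set $(w,g)\leftarrow\text{Stage}(w,g,\gamma)$ and $\gamma\leftarrow3\gamma/4$.
3. Return $(w,g)$.

**Algorithm 2.** Stage$(w_0,g_0,\gamma)$

1. Set $X_0=nw_0$, $U_0=0$ and $\Psi_0=ng_0$.
2. For $t=1..n$:
   - (a) For each node $\tau$, query the plane $\ell_\tau$ at $\dfrac{X_{t-1}+w_{t-1}+\tau U_{t-1}}{n+t+\tau W}$.
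   - (b) Form the model $F_t$ of (4), and set $(w_t,\Psi_t)=\text{Solve}(\Psi_{t-1}+F_t,\delta)$.
   - (c) Put $v_t=w_t-w_{t-1}$, and choose $s_t$ minimizing (7).
   - (d) Set $X_t=X_{t-1}+w_t$ and $U_t=U_{t-1}+s_tv_t$.
3. Return $\bar w=X_n/(2n)$ and $\Psi_n/(2n)$.

The points in step (a) lie on one line.

### 4.1 Building the Model

We define

$$B_t(w)=\sum_\tau\omega_\tau\big(R(w)-\ell_\tau(w)\big)\ge0,\qquad F_t=f-(1-4\theta)B_t. \tag{4}$$

Since $\sum_\tau\omega_\tau=1/(1+\theta)$,

$$F_t(w)=\frac\lambda2\|w-o\|^2+(1-4\theta)\sum_\tau\omega_\tau\ell_\tau(w)+cR(w),\qquad c=\frac{5\theta}{1+\theta}.$$

So, up to an additive constant, $(\Psi_{t-1}+F_t)/c$ has the form (1), with a known centre and regularization $\lambda(n+t)/c$. Step (b) solves this problem to gap $\delta/c$. The function $\Psi_t$ is $\Psi_{t-1}+F_t$ with $R$ replaced by the affine minorant returned. By induction, $\Psi_t/(n+t)$ is a lower bound for $f$.

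The parameter of the inner problem is

$$\kappa'=\frac{c^2G^2}{\lambda(n+t)\delta}\le\frac{250\,\theta^2\kappa_\gamma}n\le\theta^2\sqrt{\kappa_\gamma}. \tag{5}$$

Writing $\psi_t=\min\Psi_t$, the guarantee of the inner call is

$$\Psi_{t-1}(w_t)+F_t(w_t)\le\psi_t+\delta,\qquad \Psi_t\le\Psi_{t-1}+F_t. \tag{6}$$

### 4.2 Choosing the Line

Let $h(U)=W\,R(U/W)=\mathbb E_i(W-\langle z_i,U\rangle)_+$. This function is $G$-Lipschitz, and each of its values costs one query. With $U=U_{t-1}$ and $v=v_t$, compute

$$\begin{aligned}
\Delta_t&=\sum_{j=1}^J4^{-j}\big[h(U+2^jv)+h(U-2^jv)-2h(U)\big],\\
d_t&=\sum_\tau\omega'_\tau\big(\ell_\tau(w_t)-\ell_\tau(w_{t-1})\big),\\
e_t&=\theta\big(B_t(w_t)+B_t(w_{t-1})\big)+G\|v\|/n.
\end{aligned}$$

The step $s_t\in\{0,\pm2,\pm4,\dots,\pm2^J\}$ minimizes

$$\begin{aligned}\Gamma_t(s)={}&sd_t+|s|e_t+(1+s^2)\big(8\Delta_t+4G\|v\|/n\big)\\&-24J\big[h(U+sv)-h(U)\big]+\mu\big[\|U+sv\|^2-\|U\|^2\big].\end{aligned} \tag{7}$$

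This takes $O(J)$ queries.

**Proposition 1.** *Whatever points $w_t$ step (b) returns,*

$$\begin{aligned}2nR(\bar w)\le{}& nR(w_0)+\sum_{t=1}^n\Big[R(w_t)-B_t(w_t)+2\theta\big(B_t(w_t)+B_t(w_{t-1})\big)\Big]\\&+\frac{\lambda n}{40}\sum_{t=1}^n\|v_t\|^2+0.18\,n\gamma.\end{aligned}$$

*Proof.* Let $S_t=\mathbb E_iH\big(n+t-\langle z_i,X_t\rangle,\ W-\langle z_i,U_t\rangle\big)$. By (3), $S_n\ge2nR(\bar w)$ and $S_0\le nR(w_0)+W/8$.

At iteration $t$, associate with example $i$ the numbers

$$b=n+t-\langle z_i,X_{t-1}+w_{t-1}\rangle,\quad \rho=W-\langle z_i,U_{t-1}\rangle,\quad r=r_i(w_t),\quad r'=r_i(w_{t-1}).$$

At the point queried for node $\tau$, the value of $r_i$ is $(b+\tau\rho)/(n+t+\tau W)$, and the denominator is positive. So the coefficients of example $i$ in the planes $\ell_\tau$ are admissible values $a_\tau$ in Section 3.

For every $w$,

$$B_t(w)=\mathbb E_i\big[\alpha^-r_i(w)_++\alpha^+r_i(w)_-\big]\ge\mathbb E_i\big[\min(\alpha^+,\alpha^-)\,|r_i(w)|\big].$$

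Moreover $q=-\langle z_i,v_t\rangle$ and $\mathbb E_i\,\nu q=d_t$. The identity $(\rho+u)_++(\rho-u)_+-2\rho_+=(|u|-|\rho|)_+$ and (2) give $\mathbb E_i\varphi\le8\Delta_t+4G\|v_t\|/n$. Averaging Lemma 2 over $i$, and using $|q|\le|r|+|r'|$ and (2), we get

$$\begin{aligned}S_t-S_{t-1}\le{}& R(w_t)-B_t(w_t)+\Gamma_t(s_t)\\&+24J\big[h(U_t)-h(U_{t-1})\big]-\mu\big[\|U_t\|^2-\|U_{t-1}\|^2\big].\end{aligned} \tag{8}$$

To bound $\Gamma_t(s_t)$, give probability $4^{-j}$ to each of $\pm2^j$, $j=1..J$, and the remaining probability to $0$. Under this law $s$ has mean $0$, $|s|$ has mean at most $2$, and $s^2$ has mean $2J$. The mean of $h(U+sv)-h(U)$ is $\Delta_t\ge0$. Since $8(1+2J)\le24J$, the terms in $\Delta_t$ have a nonpositive sum. The minimum of $\Gamma_t$ is at most its mean, so

$$\begin{aligned}\Gamma_t(s_t)&\le2\theta\big(B_t(w_t)+B_t(w_{t-1})\big)+\frac{14JG\|v_t\|}n+2J\mu\|v_t\|^2\\&\le2\theta\big(B_t(w_t)+B_t(w_{t-1})\big)+3J\mu\|v_t\|^2+\frac{49JG^2}{\mu n^2}.\end{aligned}$$

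Now sum (8) over $t$. Its last two terms telescope to at most $24JG\|U_n\|-\mu\|U_n\|^2\le144J^2G^2/\mu$. Finally $3J\mu=\lambda n/40$, and

$$\frac W8+\frac{193J^2G^2}\mu\le\frac{n\gamma}{16}+\frac{23160\,J^3\kappa_\gamma\gamma}n\le0.18\,n\gamma.\qquad\square$$

### 4.3 Convergence Analysis

**Theorem 1.** *Let $G$ bound the subgradients of $R$, let $\kappa=G^2/(\lambda\epsilon)\ge2$, and let $\beta=(1+\sqrt{17})/8$. Use*

$$\theta=\tfrac1{40}\,\kappa_\gamma^{1/2-\beta}(\log_2\kappa_\gamma)^{-3/2}$$

*in every stage. Then Algorithm 1 returns a pair with gap at most $\epsilon$ after $O(\kappa^\beta\log^4\kappa)$ queries, those of all recursive calls included. The implied constant is absolute.*

*Proof.* For $\kappa\le2$ the algorithm makes one query and runs no stage. By (5), every inner call has $\kappa'\le\kappa_\gamma^{3/2-2\beta}\le\kappa^{1/4}$. So the recursion has depth $O(1+\log\log_2\kappa)$, and we may argue by induction on the depth. In particular, (6) holds.

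*The gap.* If the plane at $o$ has slope $a$, the initial gap is $\|a\|^2/(2\lambda)\le G^2/(2\lambda)$. We show that a stage turns a gap of at most $\gamma$ into a gap of at most $3\gamma/4$.

Let $\tilde w_t$ minimize $\Psi_t$, so that $\Psi_t(w)\ge\psi_t+\frac{\lambda n}2\|w-\tilde w_t\|^2$. Put $\delta_0=n\gamma$, and $\delta_t=\delta$ for $t\ge1$. The input gap and (6) give $\Psi_t(w_t)\le\psi_t+\delta_t$ for all $t\ge0$. Hence

$$\|v_t\|^2\le2\|w_t-\tilde w_{t-1}\|^2+\frac{4\delta_{t-1}}{\lambda n}.$$

By (6) again, $F_t(w_t)+\frac{\lambda n}2\|w_t-\tilde w_{t-1}\|^2\le\psi_t-\psi_{t-1}+\delta$. Combining these and summing,

$$\sum_tF_t(w_t)+\frac{\lambda n}{40}\sum_t\|v_t\|^2\le\psi_n-\psi_0+n\delta+\frac{n\gamma+n\delta}{10}=\psi_n-\psi_0+0.21\,n\gamma. \tag{9}$$

Next, $\psi_t\le\Psi_{t-1}(w_{t-1})+F_t(w_{t-1})\le\psi_{t-1}+\delta_{t-1}+F_t(w_{t-1})$. With (6) this yields $F_t(w_t)\le F_t(w_{t-1})+\delta+\delta_{t-1}$. By (4), that is

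$$(1-4\theta)\big[B_t(w_{t-1})-B_t(w_t)\big]\le f(w_{t-1})-f(w_t)+\delta+\delta_{t-1}.$$

The right sides sum to at most $\gamma+n\gamma+2n\delta\le1.7n\gamma$. Since $1-4\theta\ge0.9$,

$$\sum_tB_t(w_{t-1})\le\sum_tB_t(w_t)+2n\gamma. \tag{10}$$

Insert (10) into Proposition 1, and add the regularizer using Jensen's inequality:

$$2nf(\bar w)\le nf(w_0)+\sum_tF_t(w_t)+\frac{\lambda n}{40}\sum_t\|v_t\|^2+(0.18+4\theta)n\gamma.$$

We have $nf(w_0)-\psi_0\le n\gamma$ and $4\theta\le0.1$. So (9) gives $2nf(\bar w)-\psi_n\le1.49\,n\gamma$, and the new gap is below $3\gamma/4$. This argument holds for every $\theta\le1/40$.

*The number of queries.* Let $T(\kappa)$ be the worst case over all problems with parameter at most $\kappa$. It is finite, and equals $1$ for $\kappa\le2$. We prove $T(\kappa)\le1+C\kappa^\beta(\log_2\kappa)^4$ for $\kappa\ge2$.

Consider a stage, and write $L=\log_2\kappa_\gamma$. Steps (a) and (c) use $O(L/\theta)=O(\kappa_\gamma^{\beta-1/2}L^{5/2})$ queries. The equation $4\beta^2=\beta+1$ gives $(3/2-2\beta)\beta=\beta-1/2$. So by (5) and induction, step (b) uses at most

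$$1+C\big(\kappa_\gamma^{3/2-2\beta}L^{-3}\big)^\beta L^4=1+C\kappa_\gamma^{\beta-1/2}L^{4-3\beta}$$

queries. A stage has $O(\sqrt{\kappa_\gamma}L^{3/2})$ iterations, and $5.5-3\beta<3.6$. The values $\kappa_\gamma$ grow geometrically and stay below $\kappa$. Therefore

$$T(\kappa)\le1+C_1\kappa^\beta\big[(\log_2\kappa)^4+C(\log_2\kappa)^{3.6}\big],$$

where $C_1$ is absolute and does not depend on $C$.

Choose $\kappa_0\ge2$ with $C_1(\log_2\kappa_0)^{-0.4}\le\frac12$, and take $C=\max(2C_1,T(\kappa_0))$. The claim holds for $\kappa\le\kappa_0$ by the choice of $C$, and for larger $\kappa$ by the last display. $\square$

### 4.4 Complexity and Line Scans

The planes of step (a) enter only through $\sum_\tau\omega_\tau\ell_\tau$ and $\sum_\tau\omega'_\tau\ell_\tau$. So each level of the recursion stores $O(1)$ vectors, and the algorithm spends $O(d)$ operations per query.

The value of $G$ need not be known. The returned lower bound is valid for any guess of $G$, and the number of queries depends only on the guessed $\kappa$. One can double the guess until the measured gap is at most $\epsilon$, at the price of a constant factor.

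An iteration of [1] does more than compute one plane: its line search follows the subdifferential along a line. Call a *line scan* a query that returns the planes at all points of a line.

**Corollary 1.** *With $\theta=\kappa_\gamma^{-1/4}/40$, Algorithm 1 reaches gap $\epsilon$ in $O(\sqrt\kappa\log^{3/2}\kappa)$ iterations. Each iteration uses $O(1)$ line scans, or $O(Nd+N\log\kappa)$ operations on the data.*

*Proof.* By (5), each inner call is a single query. The queries of step (a) lie on one line, and those for $h$ lie on another. Summing $n$ over the stages gives the iteration count.

Given the data, the values $\alpha^+$ and $\nu$ of an example are found by locating $-b/\rho$ among the nodes. The $2J+1$ values of $h$ need two dot products and $O(J)$ further operations per example. $\square$

This count is optimal up to the logarithmic factor. The proof is a chain construction in the style of [5].

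**Proposition 2.** *Let $\epsilon\le1/16$, and let $T\ge1$ be an integer with $T^2<\kappa/512$. For every deterministic method that makes $T$ line scans, there is a training set in dimension $3T+2$, with subgradients bounded by $G$, on which its output has $f(w)-f^*>\epsilon$.*

*Proof.* Let $N=\lfloor T/(2\epsilon)\rfloor$, $p=4T/N\in[8\epsilon,16\epsilon]$ and $K=G\sqrt T/p$. For orthonormal $u_1,\dots,u_{T+1}$, let the $z_i$ consist of $2T$ copies of $Ku_1/(2T)$, the $2T$ vectors $\pm K(u_j-u_{j+1})$, and zeros. With $t_j=K\langle u_j,w\rangle$,

$$R(w)=\text{const}+\frac1N\Big[(2T-t_1)_++\sum_{j=1}^T\big(|t_j-t_{j+1}|-1\big)_+\Big].$$

Its subgradients have norm at most $K(1+2\sqrt T)/N\le G$.

Choose $u_j$ orthogonal to all points of the first $j$ lines. Choose $u_{T+1}$ orthogonal to all $T$ lines and to the output. On line $j$ we then have $t_j=\dots=t_{T+1}=0$. With a fixed rule for ties, the answers there depend only on $u_1,\dots,u_j$, so the construction is consistent.

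At the output $t_{T+1}=0$, so the bracket is at least $(2T-t_1)+(t_1-T)=T$. It therefore contributes at least $p/4$ to $f$. At $w=(2T/K)\sum_ju_j$ the bracket vanishes, and $\frac\lambda2\|w\|^2\le4\lambda T^2p^2/G^2<p/8$. The error thus exceeds $p/8\ge\epsilon$. $\square$

## 5 Bounded Data

If $\|x_i\|\le M$ for all $i$, a model like (4) brings the exponent below $1/2$. In this section $o=0$. We count only queries, and we solve explicit convex programs exactly.

**Theorem 2.** *Let $\kappa_M=M^2/(\lambda\epsilon)\ge2$. A deterministic method finds $w$ with $f(w)-f^*\le\epsilon$ from $O(\kappa_M^{7/16}\log^{2/3}\kappa_M)$ planes.*

The method selects points by a variant of the inscribed ellipsoid method [18], with a Gaussian relative entropy as the objective, as in [19]. It also uses the stability of logistic weights under short steps, as in [20].

### 5.1 Regularized Inscribed Ellipsoids

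Let $Q$ be closed and convex, and let $\langle p_s,\zeta\rangle\le b_s$ be finitely many half-spaces. Call the system *strictly feasible* if some point of $Q$ is interior to all of them. Its *centre* is then the $\zeta$ that solves

$$\Phi=\min_{\zeta\in Q,\ V\succ0}\ \tfrac12\|\zeta\|^2+\tfrac12\operatorname{tr}(V^2-I)-\log\det V\quad\text{s.t.}\quad\langle p_s,\zeta\rangle+\|Vp_s\|\le b_s\ \ \forall s.$$

This program is convex and coercive, and it satisfies Slater's condition.

**Lemma 3.** *For strictly feasible systems:*

1. *If added constraints move the centre from $\zeta$ to $\zeta'$, then $\Phi$ grows by at least $\frac12\|\zeta'-\zeta\|^2$.*
2. *If an added half-space excludes $\zeta$, then $\Phi$ grows by at least $1/40$.*
3. *If $\zeta^*\in Q$ and $\langle p_s,\zeta^*\rangle\le b_s-1$ for all $s$, then $\Phi\le\frac12\|\zeta^*\|^2+\frac12\|P\|_*$. Here $P$ has columns $p_s$, and $\|\cdot\|_*$ is the nuclear norm.*

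*Proof.* Part 1 follows from strong convexity. For part 3, take $V=(I+PP^\top)^{-1/2}$ and apply $\log(1+u^2)\le u$ to the singular values of $P$.

For part 2, let $(\zeta,V)$ and $(\zeta',V')$ be the old and new solutions, and put $e_s=Vp_s/\|Vp_s\|$. Stationarity of the Lagrangian in $V^2$, and its optimality in $\zeta\in Q$, give weights $\pi_s\ge0$, supported on the active constraints, with

$$V^2+\sum_s\pi_se_se_s^\top=I,\qquad\langle\zeta,\zeta'-\zeta\rangle\ge-\sum_s\pi_s\chi_s .$$

Here $u=V^{-1}(\zeta'-\zeta)$, $\chi_s=\langle e_s,u\rangle$, and $\pi_s$ is the multiplier of constraint $s$ times $\|Vp_s\|$.

Put $Z=(V^{-1}V'^2V^{-1})^{1/2}$ and $\eta_s=\langle e_s,(Z-I)e_s\rangle$. For an active constraint, feasibility of the new solution reads $\chi_s+\|Ze_s\|\le1$. Hence $c_s:=-\chi_s-\eta_s\ge0$. Using $Z^2-I\succeq2(Z-I)$,

$$\begin{aligned}\Phi'-\Phi&=\langle\zeta,\zeta'-\zeta\rangle+\tfrac12\|Vu\|^2+\tfrac12\operatorname{tr}\big(V^2(Z^2-I)\big)-\log\det Z\\&\ge\big[\operatorname{tr}(Z-I)-\log\det Z\big]+\tfrac12\|Vu\|^2+\sum_s\pi_sc_s .\end{aligned}$$

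All three terms are nonnegative.

Suppose $\|Z-I\|_F\ge1/4$. Since $t-\log(1+t)\ge\frac5{12}\min(t^2,\frac1{16})$, the first term is at least $5/192>1/40$.

Suppose instead $\|Z-I\|_F<1/4$. The new constraint gives $\langle e,u\rangle+\|Ze\|\le0$ for a unit vector $e$, so $\|u\|\ge3/4$. For active constraints, $\chi_s^2=-\chi_s(c_s+\eta_s)$ implies $\chi_s^2\le2\|u\|c_s+\eta_s^2$. Also $\sum_s\pi_s\eta_s^2\le\|Z-I\|_F^2$. Therefore

$$\|u\|^2=\|Vu\|^2+\sum_s\pi_s\chi_s^2\le2\max(1,\|u\|)\,(\Phi'-\Phi)+\tfrac1{16},$$

which gives $\Phi'-\Phi\ge1/4$. $\square$

### 5.2 Proof of Theorem 2

Start from $w_0=0$ and $\gamma=\min(1,M^2/(2\lambda))$, so that $f(w_0)-f^*\le\gamma$. We describe a stage that replaces $\gamma$ by $7\gamma/8$. Redefine the parameters as

$$\kappa=\frac{M^2}{\lambda\gamma},\qquad m=\lceil\kappa^{1/16}\rceil\ge2,\qquad n=\big\lceil(320\,\kappa m^2\log^2m)^{1/3}\big\rceil,\qquad T=\Big\lceil\frac{13000\sqrt\kappa}m\Big\rceil,$$

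$$D=\sqrt{2\gamma/\lambda},\qquad\sigma=D\sqrt{200/T},\qquad W=\frac{n\gamma}{4\log m},\qquad\Lambda=f(w_0)-\frac\gamma2 .$$

We apply Section 5.1 to pairs $(w,\xi)\in\mathbb R^{d+1}$, in the coordinates

$$\zeta=\sigma^{-1}\big(w-w_0,\ (\xi-R(w_0))/M\big).$$

Begin with no constraints, $X=nw_0$, $A=n$ and $w'=w_0$. Then repeat:

1. For $j=1..m-1$, query the plane $\ell_j$ at $(X+w')/(A+1+W\log\frac j{m-j})$. The denominator is positive because $\gamma\le1$. Put $B=\frac1m\sum_j(R-\ell_j)$ and $F=f-(1-\frac1m)B$.
2. Write $F=F^\flat+cR$, where $F^\flat$ is a known convex quadratic and $0<c\le2/m$. Add the constraint $F^\flat(w)+c\xi\le\Lambda$ to $Q$.
3. Compute the centre $(w,\xi)$ and query the plane $\ell$ at $w$. If $R(w)>\xi$, add the epigraph of $\ell$ as a half-space and repeat this step.
4. Now $F(w)\le\Lambda$. If $\|w-w'\|\le W/(mM)$, *accept*: add $w$ to $X$ and $1$ to $A$. Otherwise *reject*. In both cases set $w'\leftarrow w$.

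After $n$ acceptances the stage returns $X/A$. It returns $w_0$ if it first reaches $n$ rejections or $T$ half-spaces, or loses strict feasibility. It makes $O(nm+T)=O(\kappa^{7/16}\log^{2/3}\kappa)$ queries, and these counts sum geometrically over the stages. It remains to check the two outcomes.

*The stage returns $X/A$.* Let $H(b)=W\log(1+e^{b/W})$ and $S=\mathbb E_iH(A-\langle z_i,X\rangle)$. Consider an accepted step. For example $i$, put $b=A+1-\langle z_i,X+w'\rangle$, and let $a_j$ be its coefficient in $\ell_j$.

If $a_j>0$ then $H'(b)\ge(m-j)/m$, and if $a_j<1$ then $1-H'(b)\ge j/m$. Hence

$$\alpha^+:=\frac1m\sum_ja_j\le H'(b),\qquad\alpha^-:=\frac1m\sum_j(1-a_j)\le1-H'(b).$$

The new argument $b'=A+1-\langle z_i,X+w\rangle$ satisfies $|b'-b|\le W/m$. Both $\log H'$ and $\log(1-H')$ are $1/W$-Lipschitz, and $e^{-1/m}\ge1-1/m$. So, with $r=r_i(w)$,

$$H(b')-H(b'-r)\le H'(b')\,r\le r_+-(1-\tfrac1m)(\alpha^-r_++\alpha^+r_-).$$

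Thus $S$ grows by at most $R(w)-(1-\frac1m)B(w)$.

Sum over the $n$ accepted steps, use $b_+\le H(b)\le b_++W\log2$, and add the regularizer by Jensen's inequality. This gives

$$2nf(X/A)\le nf(w_0)+W\log2+n\Lambda .$$

Since $W\log2\le n\gamma/4$, we get $f(X/A)\le f(w_0)-\gamma/8\le f^*+7\gamma/8$.

*The stage returns $w_0$.* We claim that $f(w_0)-f^*\le3\gamma/4$. Suppose not, so that $f^*<\Lambda-\gamma/4$.

Put $\rho=m\gamma/8\le MD$, and let $\zeta^*$ represent $(w^*,R(w^*)+\rho)$. This point lies in $Q$, because $F(w^*)+c\rho\le f^*+\gamma/4$. It has slack at least $1$ in each half-space written as $(\ell(w)-\xi)/\rho\le0$. So strict feasibility is never lost. Since $\|w^*-w_0\|\le D$, we also have $\|\zeta^*\|^2\le5D^2/\sigma^2=T/40$.

The normals are $p_s=\frac\sigma\rho(-\mathbb E_ia_{is}z_i,\,-M)$ with $a_{is}\in[0,1]$, and there are at most $T$ of them. The matrix of slopes is an average of rank one matrices of norm at most $M\sqrt T$. Hence $\|P\|_*\le2\sigma M\sqrt T/\rho$. Part 3 of Lemma 3 then gives, throughout the stage,

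$$\Phi\le\frac T{80}+\frac{160\sqrt\kappa}m<\frac T{40}.$$

Initially $\Phi=0$. By part 2, adding $T$ half-spaces would force $\Phi\ge T/40$. By part 1, $n$ rejections would force

$$\Phi\ge\frac{nW^2}{2\sigma^2m^2M^2}=\frac{n^3T}{12800\,\kappa m^2\log^2m}\ge\frac T{40}.$$

So the stage could not have returned $w_0$, a contradiction. $\square$

## 6 Conclusion

Under the hypothesis of [1], the number of cutting planes needed to train a linear SVM drops from $O(\kappa)$ to $O(\kappa^{0.641})$, and the method remains deterministic and keeps a certified gap. When iterations may scan lines, the deterministic complexity is $\sqrt\kappa$ up to a logarithmic factor. For bounded data, planes alone achieve the exponent $7/16$.

We have not determined the best exponent of $\kappa$ for single planes: our results place it between $1/2$ and $(1+\sqrt{17})/8$. The constants were not optimized, and we make no claim about practical speed.
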